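# Monotone Updating Without Guessing: The Optimal Regret Exponent for Two Actions Is √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker chooses between two actions with payoffs in $[0,1]$ and receives independent data sets of a fixed size. They remember only their current mixed action, the pseudo prior of Schlag (2025), and always update it with the same rule. The rule has to be non-guessing and weakly increasing in the pseudo prior. We determine how fast they can learn. Let $k$ be the smaller of the two sample sizes in a data set. An explicit linear rule has maximal regret at most of order $k^{-1/2}t^{-(\sqrt2-1)}$ after $t$ data sets, for all large $t$. Every rule in the class, even a nonlinear or randomized one, has maximal regret at least of this order for infinitely many $t$. The constants in both bounds are universal.

Keywords: distribution-free, pseudo prior, absolute expediency, limited memory, regret

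## 1 Introduction

Schlag (2025) proposes a way to learn from data without a prior. The decision maker holds a mixed action, called the pseudo prior, and revises it when data arrives. The revision is non-guessing if there is no environment in which it lowers the expected payoff. For two actions and a single data set, Schlag identifies a best linear non-guessing rule.

The theory also has a dynamic side. The revised mixed action can serve as the pseudo prior for the next data set, and the combined procedure is again non-guessing (his Proposition 9). So the pseudo prior can be carried forward like a Bayesian posterior. Schlag shows by example that doing so loses information. We ask how much has to be lost when the rule is designed for repeated use.

The best rule for one data set can be a poor choice. Suppose that each data set contains one payoff $x$ of the first action and one payoff $y$ of the second. Schlag's rule changes the weight $q$ on the first action to
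$$q+\min\{q,1-q\}\,(x-y).$$
Start at $q=1/2$ and let payoffs be Bernoulli with means $2/3$ and $1/3$. The first unequal pair settles the choice forever, and with probability $1/5$ it settles on the worse action.

Steps therefore have to be more cautious near the boundary. In this example a rule with the best possible rate is
$$q+\min\{q,1-q,\rho\}^{2+\sqrt2}\,(x-y),\qquad \rho\approx0.45 .$$
Its maximal regret after $t$ data sets is $O(t^{-(\sqrt2-1)})$, where $\sqrt2-1\approx0.414$.

Our main result is that this exponent cannot be improved by any monotone non-guessing rule. Monotone means that, given the same data, a higher pseudo prior leads to a weakly higher revised one. Bayes' rule for two hypotheses and Schlag's rule both have this property. The result holds for data sets of any fixed size, balanced or not, and gives the dependence on that size up to universal constants. The lower bound holds at infinitely many dates, so it concerns a decision maker who does not know when the final choice is due.

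A decision maker who keeps all the data can attain regret of order $(kt)^{-1/2}$. So at those dates, $t$ data sets passed through a pseudo prior are worth at most of the order of $t^{2\sqrt2-2}\approx t^{0.83}$ pooled ones.

The loss comes from the combination of requirements. The exponent returns to $1/2$ if an arbitrarily small amount of guessing is tolerated, if the rule may depend on the date, or if randomized rules that are not monotone are allowed.

### 1.1 Related Literature

The environments, the non-guessing criterion and the sequential use of pseudo priors are taken from Schlag (2025). His results on large samples concern a rule that is applied to all the data at once. For regret with pooled data see also Manski (2004), Schlag (2006) and Stoye (2009).

Non-guessing at each update is a form of absolute expediency (Lakshmivarahan & Thathachar, 1973, Börgers et al., 2004). It is well known that such procedures can converge to the worse action. Rustichini (1999) contrasts linear and exponential procedures in this respect. The usual remedy is a step size that shrinks with the date. See Lamberton et al. (2004) and Oyarzun & Ruf (2014) for convergence, and Lamberton & Pagès (2005) for rates in a fixed environment.

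Closest to our construction are Denisov & Walton (2020). In a bandit problem they let the step size depend on the current choice probabilities and not on the date. They use Lyapunov functions to bound regret in each fixed environment. We borrow both ideas for our upper bound. Our concern is the worst case over environments and the best rate over a whole class of rules. To our knowledge the lower bound and the exponent are new.

Hellman & Cover (1970) study learning with finitely many memory states. Here there is a continuum of states, and the restriction is that the state is also the action.

Section 2 sets up the model and Section 3 derives two consequences of non-guessing. Section 4 contains the main theorem and the rule. Section 5 relaxes the requirements one at a time, and Section 6 concludes. The lower bound is proved in the appendix.

## 2 The Model

There are two actions, $a$ and $a'$. An environment $G$ assigns to each a payoff distribution with finite support in $[0,1]$. Let $\Delta=\mu_a^G-\mu_{a'}^G$ be the difference of the means.

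Data sets $X_1,X_2,\dots$ arrive one at a time. Each contains $m_a\ge1$ payoffs of $a$ and $m_{a'}\ge1$ payoffs of $a'$. All payoffs are drawn independently according to $G$. Put $k=\min\{m_a,m_{a'}\}$.

We identify a mixed action with its weight $q$ on $a$ and write $b(q)=\min\{q,1-q\}$. An *updating rule* is a function $F(q,X,\omega)\in[0,1]$ that is Borel in $(q,\omega)$ for each $X$. Starting from $Q_0=q_0\in(0,1)$, it generates the pseudo priors
$$Q_t=F(Q_{t-1},X_t,\omega_t).$$
The $\omega_t$ are independent uniform random numbers, independent of the data, so the update may be randomized. The rule may be tailored to $q_0$, $m_a$ and $m_{a'}$. It depends on the date and on past data only through the current pseudo prior. It is *linear* if it does not use $\omega$ and is affine in each payoff.

**Definition 1** *An updating rule $F$ is* non-guessing *if*
$$\big(E_G F(q,X,\omega)-q\big)\,\Delta\ge0\qquad\text{for all } q\in[0,1] \text{ and all } G.$$
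*It is* monotone *if $F(q,X,\omega)$ is weakly increasing in $q$ for all $X$ and $\omega$.*

The first condition is Schlag's definition, imposed at each pseudo prior. His dominant linear rule satisfies the second. Given the total number of successes, that rule assigns weight to $a$ starting with the outcomes most favorable to $a$, and raising $q$ only adds weight.

For $\Delta\ne0$ let $e_t(G)$ be the expected weight on the worse action after $t$ data sets. So $e_t(G)=E_G(1-Q_t)$ if $\Delta>0$ and $e_t(G)=E_GQ_t$ if $\Delta<0$. The *maximal regret* is
$$R_t=\sup_{G:\,\Delta\neq0}|\Delta|\,e_t(G).$$

## 3 First Insights

Let $F$ be non-guessing and $\Delta>0$. Then $(Q_t)$ is a submartingale. In particular, $e_t(G)$ is weakly decreasing in $t$.

A second consequence is that the pseudo prior cannot move much within a small set. Write $\xi_s=Q_{s+1}-Q_s$.

**Lemma 2** *Let $F$ be non-guessing and $\Delta>0$. Let $S\subseteq[0,1]$ be a Borel set and $\delta>0$. Let $v$ be the Lebesgue measure of the set of points of $[0,1]$ within distance $\delta$ of $S$. Then for every $t$,*
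$$\sum_{s<t}E_G\big[\mathbf 1\{Q_s\in S\}\,|\xi_s|\min\{|\xi_s|,\delta\}\big]\le2v .$$

**Proof.** We use the discrete form of Tanaka's formula. For $z\in[0,1]$ let
$$O_s(z)=(Q_{s+1}-z)^+-(Q_s-z)^+-\mathbf 1\{Q_s>z\}\,\xi_s .$$
This is nonnegative, and it equals $|Q_{s+1}-z|$ when $z$ lies strictly between $Q_s$ and $Q_{s+1}$. Since $E_G[\mathbf 1\{Q_s>z\}\xi_s]\ge0$, telescoping gives $\sum_{s<t}E_GO_s(z)\le1$.

Now integrate over the $\delta$-neighborhood of $S$. If $Q_s\in S$, the integral of $O_s$ is at least
$$\int_0^{\min\{|\xi_s|,\delta\}}(|\xi_s|-u)\,du\ \ge\ \tfrac12|\xi_s|\min\{|\xi_s|,\delta\}. \qquad ■$$

## 4 The Best Rate of Learning

Let $\gamma=\sqrt2-1$, the positive solution of $\gamma(2+\gamma)=1$.

**Theorem 3** *There are universal constants $c,C>0$ such that the following holds for all $m_a,m_{a'}\ge1$ and $q_0\in(0,1)$.*

*(i) Every monotone non-guessing updating rule satisfies*
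$$\limsup_{t\to\infty}\,t^{\gamma}R_t\ \ge\ c/\sqrt k .$$

*(ii) There is a linear, monotone and non-guessing updating rule with*
$$\limsup_{t\to\infty}\,t^{\gamma}R_t\ \le\ C/\sqrt k .$$

We first give some intuition, for $k=1$. Suppose that when one action is clearly better, the pseudo prior comes within $r=n^{-\alpha}$ of that action after $n$ data sets. A monotone rule cannot easily jump over states at which its steps are small. So the states with steps of size about $r/n$ can take up a total length of only about $r$.

Small steps are what is needed to average out noise when the actions are similar. By Lemma 2, the squared steps taken in a region of length $r$ add up to about $r$ at most. In $t=n^2/r$ periods their absolute values then add up to about $\sqrt{tr}=n$ at most. Only a fraction of order $|\Delta|$ of this movement is systematic. So differences much below $1/n=t^{-1/(2+\alpha)}$ remain undetected.

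Clear differences thus cost $t^{-\alpha}$ and small ones cost $t^{-1/(2+\alpha)}$. These balance at $\alpha=\gamma$. The next two subsections prove both sides of this tradeoff.

### 4.1 A Rule That Attains the Rate

Let $x_1,\dots,x_k$ and $y_1,\dots,y_k$ be the first $k$ payoffs of $a$ and of $a'$ in the data set. Put $D_i=x_i-y_i$ and
$$D=\frac1{\sqrt k}\sum_iD_i+\frac2{k^{3/2}}\sum_{i<j<l}D_iD_jD_l .$$
The cubic term, which is absent for $k\le2$, speeds up learning when a single data set is already very informative. For $\alpha\in(0,1/2)$ let $\beta=1+1/\alpha$ and $\rho=\min\{1/2,(2\beta k^{3/2})^{-\alpha}\}$, and define
$$F_\alpha(q,X)=q+\lambda(q)\,D,\qquad \lambda(q)=\min\{b(q),\rho\}^{\beta}.$$

**Proposition 4** *For $\alpha\in(0,1/2)$ the rule $F_\alpha$ is linear, monotone and non-guessing. For all $t\ge1$ and all $G$ with $h=\sqrt k\,|\Delta|>0$,*
$$e_t(G)\le\frac{C}{\big((h+h^3)\,t\big)^{\alpha}}+\frac{C}{h^{2+\alpha}\,t}+\frac{K}{h\,t},\tag{1}$$
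*where $C$ depends only on $\alpha$, and $K$ depends only on $\alpha$, $k$ and $q_0$.*

**Proof.** *Step 1: properties of the rule.* Linearity is clear. We have $|D|\le2k^{3/2}$, and $\lambda$ has Lipschitz constant $\beta\rho^{\beta-1}\le1/(2k^{3/2})$. So $F_\alpha$ is monotone. Also $|\lambda(q)D|\le b(q)/\beta\le b(q)/2$, so $Q_t$ stays in $(0,1)$.

Exchanging the actions changes the sign of $D$, so we may assume $\Delta\ge0$. By independence,
$$g:=E_GD=h+\frac{(k-1)(k-2)}{3k^2}\,h^3\ \ge\ h .$$
Hence $F_\alpha$ is non-guessing. The coefficient of $h^3$ is at least $2/27$ if $k\ge3$, and $h^2\le2$ if $k\le2$. In both cases $g\ge(h+h^3)/14$.

Let $H=(1+h^2)^3$. At most $k^{6-j}/(j!\,(3-j)!^2)$ ordered pairs of triples share exactly $j$ indices. Therefore
$$E_G\Big(\sum_{i<j<l}D_iD_jD_l\Big)^2\le\sum_{j=0}^3\frac{k^{6-j}\Delta^{6-2j}}{j!\,(3-j)!^2}\le\frac{k^3H}{6}.$$
Together with $E_G(\sum_iD_i)^2\le k(1+h^2)$ this gives $E_GD^2\le4H$.

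*Step 2: a potential.* Let $\Delta>0$ and fix $t$. Put
$$C_0=\beta\,2^{2\beta-1},\qquad \eta=(gt)^{-\alpha},\qquad \varepsilon=\min\Big\{q_0,\ \rho,\ \tfrac14,\ \Big(\frac{g}{16C_0H}\Big)^{\alpha}\Big\}.$$
Define
$$w_1(q)=\min\{q,\varepsilon\}^{-\beta},\qquad w_2(q)=\max\{1-q,\eta\}^{1-\beta},\qquad V_i(q)=\int_q^1w_i ,$$
and let $V=V_1+V_2\ge0$. Since $\varepsilon\le q_0$ and $(\beta-1)/(\beta-2)\le2$,
$$V(q_0)\le\varepsilon^{-\beta}+2\eta^{2-\beta}=\varepsilon^{-\beta}+2gt\eta .\tag{2}$$
If $q\le1-\rho$ then $\lambda(q)w_1(q)\ge1$. If $\eta\le1-q<\rho$ then $\lambda(q)w_2(q)=1-q$. So for all $q\in(0,1)$,
$$\lambda(q)\big(w_1(q)+w_2(q)\big)\ge1-q-\eta .\tag{3}$$

*Step 3: one update.* Expand $V(q+\lambda(q)D)$ to first order around $q$. As $V_2$ is concave, its remainder is nonpositive.

The function $V_1$ is continuously differentiable, with $V_1''(z)=\beta z^{-\beta-1}\mathbf 1\{z<\varepsilon\}$ for $z\ne\varepsilon$. The new pseudo prior is at least $q/2$. So the remainder of $V_1$ vanishes if $q\ge2\varepsilon$, and otherwise it is at most
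$$\tfrac12\beta\,(q/2)^{-\beta-1}q^{2\beta}D^2\le C_0\,\varepsilon^{\beta-1}D^2 .$$
In the latter case $q<1/2$, so the expected remainder is at most $4C_0H\varepsilon^{1/\alpha}\le g/4\le g(1-q)/2$. With (3) we obtain
$$E_GV\big(F_\alpha(q,X)\big)-V(q)\le-\tfrac g2(1-q)+g\eta .$$

*Step 4: summing up.* Add this inequality over the first $t$ updates. Since $e_s(G)$ is weakly decreasing, (2) gives
$$e_t(G)\le\frac{2V(q_0)}{gt}+2\eta\le6\eta+\frac{2\varepsilon^{-\beta}}{gt}.$$
We have $H/g\le8/h$ if $h\le1$ and $H/g\le(1+k)^3$ if $h>1$. As $\alpha\beta=1+\alpha$, it follows that $\varepsilon^{-\beta}\le Ch^{-1-\alpha}+K$. The two lower bounds on $g$ now yield (1). ■

**Proof (of Theorem 3(ii)).** Take $\alpha=\gamma$ and multiply (1) by $h$. Since $1<1/\gamma<3$, we have $h\le(h+h^3)^\gamma$, so the first term contributes at most $Ct^{-\gamma}$. Since $e_t\le1$, the second term may be capped at one. It then contributes at most
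$$h\min\Big\{1,\frac{C}{h^{2+\gamma}t}\Big\}\le h\Big(\frac{C}{h^{2+\gamma}t}\Big)^{\gamma}=C^\gamma t^{-\gamma}.$$
Hence $\sqrt k\,R_t\le(C+C^\gamma)t^{-\gamma}+K/t$. ■

### 4.2 No Monotone Rule Does Better

The lower bound needs only one family of environments. For $\theta\in[-1,1]$ define $G_\theta$ as follows. A fixed action with sample size $k$ has Bernoulli payoffs, the other action always pays $1/2$, and $\Delta=\theta/(4\sqrt k)$.

**Proposition 5** *For $\alpha\in(0,1/2)$ and $A>0$ there is $c_1>0$, depending only on $\alpha$ and $A$, with the following property. Let $F$ be monotone and non-guessing, and assume that*
$$\max\{e_t(G_1),\,e_t(G_{-1})\}\le A\,t^{-\alpha}\quad\text{for all sufficiently large } t.\tag{4}$$
*Then for every sufficiently large $t$ there is $\theta$ with $|\theta|=c_1t^{-1/(2+\alpha)}$ and $e_t(G_\theta)\ge1/4$.*

The proof is given in the appendix.

**Proof (of Theorem 3(i)).** Suppose that $\limsup_t\sqrt k\,t^\gamma R_t<1/4$. Then (4) holds with $\alpha=\gamma$ and $A=1$. As $1/(2+\gamma)=\gamma$, Proposition 5 gives $R_t\ge c_1t^{-\gamma}/(16\sqrt k)$ for all large $t$. So the claim holds with $c=\min\{1/4,c_1/16\}$. ■

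### 4.3 Effect Sizes

Schlag (2025, Section 5.4) measures learning by the difference in means that is needed to choose the better action with a given confidence $\psi$. Accordingly, let $d_t(\psi)$ be the infimum of all $d>0$ such that $e_t(G)\le1-\psi$ whenever $|\Delta|\ge d$. Propositions 4 and 5 directly give the following tradeoff.

**Corollary 6** *Fix $q_0$, the sample sizes, $\alpha\in(0,1/2)$ and $\psi\in(3/4,1)$. Consider the monotone non-guessing rules with $e_t(G)=O(t^{-\alpha})$ in each environment with $\Delta\ne0$. All of them satisfy*
$$\liminf_{t\to\infty}\,t^{1/(2+\alpha)}d_t(\psi)>0 .$$
*The rule $F_\alpha$ is one of them and has $d_t(\psi)=O(t^{-1/(2+\alpha)})$.*

Schlag finds numerically that doubling a pooled data set lowers the required effect size by about 29%. Under $F_\gamma$ the reduction per doubling, averaged geometrically over many doublings, is $1-2^{-\gamma}\approx25\%$.

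## 5 A Comparison

We now drop each requirement in turn. The calculations are standard (see Cesa-Bianchi & Lugosi, 2006, for related ones). We include them to show where the loss comes from.

**Proposition 7** *Fix $q_0$ and the sample sizes.*

*(i) For every $\epsilon>0$ there is a monotone updating rule with $R_t=O(t^{-1/2})$ under which no update lowers the expected payoff by more than $\epsilon$.*

*(ii) If the rule may depend on the date, then monotone non-guessing updates attain $R_t=O(t^{-1/2}\log t)$.*

*(iii) If monotonicity is not required, then a randomized non-guessing updating rule attains $R_t=O(t^{-1/2}\log t)$.*

**Proof.** We treat $\Delta>0$, as the other case is symmetric.

(i) Let $\kappa=\min\{\epsilon,1\}$ and add $\kappa D_1$ to the log odds of $q$. This is monotone and changes $q$ by at most $\kappa/4$. Let $S_t$ be the sum of the values of $D_1$ in the first $t$ data sets. Considering each sign of $S_t$ separately shows that $1-Q_t\le e^{-\kappa\Delta S_t}/q_0$. By Hoeffding's lemma, $e_t(G)\le e^{-\kappa\Delta^2t/2}/q_0$. Multiply by $\Delta$ and maximize.

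(ii) and (iii). Let $\kappa_s=1/(4\sqrt{s+1})$ and
$$Q_{s+1}=Q_s+\kappa_sQ_s(1-Q_s)(D_1+U_s),$$
where $|U_s|\le1$ and $U_s$ has mean zero given the past and the new data set. These updates are non-guessing and stay in $(0,1)$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$E_G\log Q_{s+1}-E_G\log Q_s\ge\kappa_s\Delta\,e_s(G)-4\kappa_s^2 .$$
So $\Delta\,e_t(G)\sum_{s<t}\kappa_s\le\log(1/q_0)+4\sum_{s<t}\kappa_s^2$, which gives the stated rate. For (ii) take $U_s=0$.

For (iii), the sets $\mathcal C_s=q_0+s\sqrt2+\mathbb Q$ are countable, dense and pairwise disjoint. Let $U_s$ take one positive and one negative value, each chosen so that $Q_{s+1}\in\mathcal C_{s+1}$, using the first suitable points in a fixed enumeration. The date can then be read from the pseudo prior, so a single updating rule generates the process. Outside these sets let the rule leave $q$ unchanged. ■

Part (i) shows that Theorem 3(i) fails under Schlag's weaker notion of almost no guessing. Part (iii) shows why some regularity in $q$ is needed, since otherwise the digits of the pseudo prior can serve as additional memory.

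Finally, suppose that the last date $T$ is known. The calculation for (ii) with the constant step $\kappa_s=1/(4\sqrt T)$ gives a monotone non-guessing updating rule with $R_T=O(T^{-1/2})$. By Theorem 3, no single such rule achieves this rate at all dates.

## 6 Conclusion

With two actions, a pseudo prior that is updated monotonically and without guessing can learn the better action in every environment. The best regret exponent is $\sqrt2-1$, compared with $1/2$ when the data is kept. Larger data sets improve the constant by the usual square root but leave the exponent unchanged. Nonlinear or randomized rules gain at most a universal factor in the asymptotic constant.

We have not optimized the constants. We also leave open the best rate with more than two actions, and the best rate for rules that are neither monotone nor randomized.

## 7 Appendix: Proof of Proposition 5

Exchanging the labels of the actions only changes the sign of $\theta$, so assume $q_0\le1/2$. Write $E_\theta$ for expectation under $G_\theta$ and $P_\theta$ for the law of one pair $(X,\omega)$. Let $\xi(q)=F(q,X,\omega)-q$. Let (4) hold from the integer date $s_0$ on. Below, $C$ denotes constants that depend only on $\alpha$ and $A$ and may change from line to line.

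The function $\theta\mapsto E_\theta\xi(q)$ is a polynomial. It is nonnegative for $\theta>0$ and nonpositive for $\theta<0$. Hence, as in Proposition 5 of Schlag (2025),
$$E_0\,\xi(q)=0\quad\text{for all } q.\tag{5}$$

*Step 1: likelihood ratios.* We show that for $\theta,\theta'\in[-1,1]$,
$$\Big\|\frac{dP_{\theta'}}{dP_\theta}-1\Big\|_{L^4(P_\theta)}\le C\,|\theta'-\theta| .\tag{6}$$
All success probabilities lie in $[1/4,3/4]$. So the likelihood ratio is $L_k$, where $L_i=\prod_{l\le i}(1+u_l)$ and the $u_l$ are independent and centered under $P_\theta$, with $|u_l|\le v:=|\theta'-\theta|/\sqrt k$. As $kv^2\le4$,
$$E_\theta L_i^4\le(1+18v^2)^k\le e^{72}.$$
Burkholder's (1973) inequality and the triangle inequality give $\|\sum_i d_i\|_4^2\le C\sum_i\|d_i\|_4^2$ for any martingale differences $d_i$. Taking $d_i=L_{i-1}u_i$ yields $\|L_k-1\|_4^2\le Ckv^2$, which is (6).

*Step 2: the main estimate.* Fix $\theta\in(0,1]$ and a large $t$. How large $t$ has to be will not depend on $\theta$. Put
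$$n=t^{1/(2+\alpha)},\qquad r=n^{-\alpha},\qquad M=t^{1/3}r^{2/3}=n^{2/3}r^{1/3},$$
so that $tr=n^2$. Abbreviate $\sum_{s<t}E_\theta Y_s$ by $\langle Y\rangle$. Inside these brackets, $\xi$ stands for $\xi_s$ and $\mathbf 1_S$ for $\mathbf 1\{Q_s\in S\}$. Note that $\langle1\rangle=t$. Steps 3 to 5 prove that
$$\langle|\xi|^{4/3}\rangle\le CM .\tag{7}$$

This implies the proposition. Let $W_s$ be the value of $1-dP_0/dP_\theta$ at $(X_{s+1},\omega_{s+1})$. By (5), Hölder's inequality, (6) and (7),
$$E_\theta Q_t-q_0=\langle\xi W\rangle\le\langle|\xi|^{4/3}\rangle^{3/4}\langle W^4\rangle^{1/4}\le C_1M^{3/4}\,t^{1/4}\,\theta=C_1n\theta ,$$
where $C_1$ depends only on $\alpha$ and $A$. For $\theta=1/(4C_1n)$ we get $E_\theta Q_t\le3/4$, and so $e_t(G_\theta)\ge1/4$.

*Step 3: zones.* Let $\varepsilon_j=2^jr$, and let $J$ be the first index with $\varepsilon_J\ge1/2$. For large $t$ we have $r<1/2$, and thus $2^J\le1/r=n^\alpha$. Partition $[0,1]$ into the zones
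$$B_0=\{q: b(q)\le r\},\qquad B_j=\{q:\varepsilon_j/2<b(q)\le\varepsilon_j\}\quad(1\le j\le J).$$
Let $\zeta_j=\min\{|\xi|,\varepsilon_j\}$. The $\varepsilon_j$-neighborhood of $B_j$ in $[0,1]$ has measure at most $4\varepsilon_j$. So Lemma 2 gives $\langle\mathbf 1_{B_j}|\xi|\zeta_j\rangle\le8\varepsilon_j$. When $|\xi|>\varepsilon_j$ we have $|\xi|^{4/3}\le|\xi|=|\xi|\zeta_j/\varepsilon_j$. It follows that
$$\langle\mathbf 1_{B_j}\zeta_j^2\rangle\le8\varepsilon_j,\qquad \langle\mathbf 1_{B_j}|\xi|^{4/3}\rangle\le8+\langle\mathbf 1_{B_j}\zeta_j^{4/3}\rangle .\tag{8}$$
For the zone at the boundary, Hölder's inequality gives
$$\langle\mathbf 1_{B_0}\zeta_0^{4/3}\rangle\le t^{1/3}(8r)^{2/3}=4M .\tag{9}$$

*Step 4: slow states take up little room.* This is the only step that uses monotonicity and (4). Fix $1\le j\le J$, let $\tau_j=4^jr/n$, and define the set of slow states
$$S_j=\big\{q\in B_j:\ E_\theta\min\{|\xi(q)|,\varepsilon_j\}^2\le\tau_j^2\big\}.$$
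Let $n_j=\max\{s_0,\lceil(4A/\varepsilon_j)^{1/\alpha}\rceil\}$. By (4) and Markov's inequality, under $G_1$ we have $Q_{n_j}\ge1-\varepsilon_j/2$ with probability at least $1/2$. In that event $Q_{n_j}$ lies strictly above all of $B_j$. Similarly, under $G_{-1}$ it lies strictly below all of $B_j$ with probability at least $1/2$.

Choose a maximal subset of $S_j$ whose points are at least $\tau_j$ apart. Split it into at most four groups, according to whether a point exceeds $1/2$ and whether it is at least $q_0$. Each group has diameter at most $\varepsilon_j$.

Consider a group $Z$ whose points are at least $q_0$. Let $N(q)$ count the points of $Z$ strictly below $q$, so $N(q_0)=0$. If no point of $Z$ is at least $q$, an update from $q$ cannot increase $N$. Otherwise let $z$ be the smallest such point. Monotonicity gives $F(q,X,\omega)\le z+\xi(z)$. Therefore
$$N\big(F(q,X,\omega)\big)-N(q)\le1+\frac{\min\{|\xi(z)|,\varepsilon_j\}}{\tau_j}.$$
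As $z\in S_j$, the Cauchy–Schwarz inequality and (6) bound the expectation of the right side under $P_1$ by
$$1+\|dP_1/dP_\theta\|_{L^2(P_\theta)}\le C .$$
Consequently $|Z|/2\le E_1N(Q_{n_j})\le Cn_j$. For a group below $q_0$ the same argument applies under $G_{-1}$, counting the points strictly above $q$.

So the maximal subset has at most $Cn_j$ points, and every point of $S_j$ is within $\tau_j$ of one of them. Hence the $\tau_j$-neighborhood of $S_j$ has measure at most $Cn_j\tau_j$.

To bound this quantity let $\chi=1/(2\alpha)-1>0$, and take $t$ so large that $s_0+1\le n^{1/2-\alpha}$. Since $n\ge2^{j/\alpha}$,
$$\frac{n_j}{n}\le\frac{s_0+1}{n}+C\,2^{-j/\alpha}\le n^{-(1/2+\alpha)}+C\,2^{-j/\alpha}\le C\,2^{-j(2+\chi)}.$$
Thus $n_j\tau_j\le Cr\,2^{-j\chi}$, and Lemma 2 yields
$$\big\langle\mathbf 1_{S_j}\min\{|\xi|,\tau_j\}^2\big\rangle\le Cr\,2^{-j\chi}.\tag{10}$$

*Step 5: adding up.* At a state $q\in B_j\setminus S_j$, Jensen's inequality gives
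$$E_\theta\zeta_j^{4/3}\le(E_\theta\zeta_j^2)^{2/3}\le\tau_j^{-2/3}E_\theta\zeta_j^2 .$$
At a state in $S_j$ we use the pointwise inequality $\zeta_j^{4/3}\le\tau_j^{-2/3}\zeta_j^2+\min\{|\xi|,\tau_j\}^{4/3}$. By (8), (10) and Hölder's inequality,
$$\langle\mathbf 1_{B_j}\zeta_j^{4/3}\rangle\le8\varepsilon_j\tau_j^{-2/3}+t^{1/3}\big(Cr\,2^{-j\chi}\big)^{2/3}\le\big(8\cdot2^{-j/3}+C\,2^{-2j\chi/3}\big)M .$$
Both terms are summable in $j$. With (8) and (9) we obtain
$$\langle|\xi|^{4/3}\rangle\le CM+8(J+1).$$
Finally, $J\le\alpha\log_2n$ while $M=n^{(2-\alpha)/3}$. So (7) holds for all large $t$. ■
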